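\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sign}{\mathrm{sign}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rob}{\mathrm{Rob}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\eps}{\epsilon}

\title{Robust and Noise Stable Inputs of Noise Sensitive\\ Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep sign network of width $n$ with independent Gaussian weights is so sensitive that flipping one bit of a given input decorrelates the output. We ask whether it has exceptional inputs at which it is robust. It has exponentially many: at every depth beyond $3\log\log n$, the network is constant on Hamming balls whose radius is linear in $n$. We also count the inputs that are stable under random noise of a small fixed rate $\eps$. Their proportion has a sharp transition at depth $\log n/\log(\pi/2)$. It is $e^{-o(n)}$ before this depth, and $e^{-\Lambda(\eps)n+o(n)}$ from there up to exponential depth. The exponent is given by a one-dimensional variational formula and satisfies $\Lambda(\eps)\sim\sqrt{(8/\pi)\eps\log(1/\eps)}$.
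\end{abstract}

\section{Introduction}

Suppose that a classifier is as sensitive to noise as a classifier can be. Is there still some input at which it does not change its answer when the input is disturbed? Noise sensitivity, in the sense of \cite{BKS,GS}, is a statement about an average over inputs and leaves this open. For a uniformly random Boolean function of $n$ bits the answer is no: by a union bound, it is not even constant on any Hamming ball of radius two bits.

We study the question for the fully connected deep neural network (DNN) of Jonasson, Steif and Zetterqvist \cite{JSZ}. Let $\theta_1,\theta_2,\ldots$ be $n\times n$ matrices and $w$ an $n$-vector, all with independent standard Gaussian entries. For an input $\omega=\omega_0\in\{-1,1\}^n$ and a depth $T=T_n$, put
\begin{equation}\label{eq:net}
\omega_t=\sign(\theta_t\omega_{t-1}),\quad t\geq1,\qquad f(\omega)=\sign(w\cdot\omega_T).
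\end{equation}
It is shown in \cite{JSZ} that $f$ is noise sensitive as soon as $T_n\to\infty$. Theorem 3.2(iii) there goes further. If the network is deep enough and $\omega$ is any fixed input, then on a Hamming sphere of any given radius around $\omega$, about half of the points have the opposite label. Jonasson \cite{J} has since extended quenched noise sensitivity to networks with biases.

Other work on the robustness of random networks also starts from an input that is chosen independently of the weights. This includes the estimates of the distance to the decision boundary in \cite{DKL} and the adversarial examples of \cite{BBC,MW}. Closest to our subject is the paper of Li and Saad \cite{LS}, who use path integrals to compute, at fixed depth, the probability that a given pair of inputs has an atypical overlap in the last layer. Here we draw the weights first and then look at all $2^n$ inputs:
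\[
\mbox{Does a deep random network have robust inputs, and if so, how many?}
\]
We know of no earlier result that gives even one input that is robust to a single flip at the depths where a single flip decorrelates the output.

\smallskip

Robust inputs do exist, because of margins. If no neuron in a layer is close to its threshold, then that layer contracts small perturbations instead of expanding them. The next layer faces a smaller perturbation and can manage with a smaller margin, so the total price of all the margins stays bounded as the depth grows.

For a single layer, the inputs with a given margin are the solutions of the $u$-function binary perceptron of Aubin, Perkins and Zdeborov\'a \cite{APZ}. The link between margins and flat regions is familiar from the weight space of perceptrons \cite{BLMPZ}. In a deep network, the margin conditions must be met by the few vectors that the previous layers actually produce. To count stable inputs, one must also rule out every cheaper way of being stable.

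\smallskip

Section \ref{sec:notions} defines robust inputs (no change of at most $\eps n$ bits alters the label) and stable inputs (random noise of rate $\eps$ is unlikely to alter it). The results, for $\eps$ below an absolute constant, are then divided as follows.

\begin{itemize}
\item[] {\bf Section \ref{sec:robust}:} For all $T\geq3\log\log n$, a proportion at least $\exp(-C\sqrt{\eps\log(1/\eps)}\,n)$ of the inputs is robust. Almost every input is close to robust inputs of both labels.

\item[] {\bf Section \ref{sec:stable}:} We find the exact exponential order of the proportion of stable inputs. The exponent jumps from $0$ to an explicit $\Lambda(\eps)$ at depth $\log n/\log(\pi/2)$, and then stays the same for exponentially many layers. It follows that the exponent of Section \ref{sec:robust} is sharp up to the value of $C$ at these depths.
\end{itemize}
Section \ref{sec:open} lists some open problems.

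\section{Pointwise notions of robustness and stability}\label{sec:notions}

Let $u$ be the uniform measure on $\Omega=\{-1,1\}^n$. The \emph{overlap} of $x,y\in\Omega$ is $R(x,y)=x\cdot y/n$. Their distance $d(x,y)=(1-R(x,y))/2$ is the fraction of bits at which they differ, and $B(x,r)=\{y:d(x,y)\leq r\}$. We obtain $\omega^\eps$ from $\omega$ by flipping each bit independently with probability $\eps$.

\begin{definition}
An input $\omega$ is \textbf{$\eps$-robust} if $f$ is constant on $B(\omega,\eps)$. The set of such inputs is $\Rob_\eps$.
\end{definition}

\begin{definition}
An input $\omega$ is \textbf{$\eps$-stable} if $f(\omega^\eps)\neq f(\omega)$ with probability at most $1/4$, where $f$ and $\omega$ are held fixed. The set of such inputs is $\Stab_\eps$.
\end{definition}

Our proofs give the same results with any smaller positive constant in place of $1/4$. The two notions are related as follows.

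\begin{lemma}\label{lem:relations}
Fix $\eps,\delta\in(0,1/10]$. For large $n$ and every Boolean function $f$,
\begin{itemize}
\item[(i)] $\Rob_\eps\subseteq\Stab_{\eps/2}$,
\item[(ii)] if $\Rob_{1/2-\delta}\neq\emptyset$, then $u(\Stab_\eps)\geq e^{-10\delta^2n}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is the law of large numbers. For (ii), suppose that $f$ is constant on $\{y:R(x,y)\geq2\delta\}$. Since $3\delta(1-2\eps)>2\delta$, every $\omega$ with $R(x,\omega)\geq3\delta$ is $\eps$-stable. By Cram\'er's theorem these inputs have measure at least $e^{-9\delta^2n-o(n)}$.
\end{proof}

From now on $f$ is given by (\ref{eq:net}), and $\F_t=\sigma(\theta_1,\ldots,\theta_t)$. We write whp for ``with probability tending to $1$ as $n\to\infty$''. The letters $c,C,\eps_0$ denote positive absolute constants, and $\eps_0$ will be decreased finitely many times. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The variable $Z$ is standard normal with distribution function $\Phi$, and scalar functions act on vectors and matrices entrywise.

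Two standard facts will be used repeatedly. First, if $Z,Z'$ are jointly Gaussian standard normals with correlation $\rho$, then
\begin{equation}\label{eq:G}
\E[\sign(Z)\,\sign(Z')]=G(\rho):=\frac2\pi\arcsin\rho .
\end{equation}
Equivalently, a neuron separates two points at distance $r$ with probability $\frac2\pi\arcsin\sqrt r\leq\sqrt r$; compare \cite[Lemma 3.1]{JSZ}. The function $G$ is strictly convex on $[0,1]$, with $G(1/2)=1/3$ and $G(1)=1$.

Second, for an event $A$ in a product of $N$ probability spaces, the bounded differences inequality \cite{McD} gives
\begin{equation}\label{eq:conc}
\Pb(A)\,\Pb(\mbox{at least $s$ coordinates must be changed to reach $A$})\leq e^{-s^2/N}.
\end{equation}

\section{Robust inputs}\label{sec:robust}

Let $L=\lceil3\log\log n\rceil$.

\begin{theorem}\label{th:robust}
Fix $\eps\in(0,\eps_0]$. Then whp
\[
u\{\omega:\eta_L=\omega_L\mbox{ for all }\eta\in B(\omega,\eps)\}\geq\exp\left(-C\sqrt{\eps\log(1/\eps)}\,n\right).
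\]
In particular, the same lower bound holds for $u(\Rob_\eps)$, simultaneously for all $T\geq L$.
\end{theorem}

Since the balls collapse in a hidden layer, the choice of output function plays no role here. We prove the following more general statement, which is also needed in Section \ref{sec:stable}. The theorem is the case $t=0$, $A=\Omega$.

\begin{proposition}\label{prop:collapse}
Fix $t\geq0$ and $\eps\in(0,\eps_0]$. Let $A\subseteq\Omega$ be $\F_t$-measurable, with $u(A)\geq e^{-n/400}$ whp. Then whp, for a proportion at least $\exp(-C\sqrt{\eps\log(1/\eps)}\,n)$ of the $\omega\in A$, the layers $t+1,\ldots,L$ map all of $B(\omega_t,\eps)$ to $\omega_L$.
\end{proposition}

Say that $x\in\Omega$ has \emph{margin} $\kappa$ for the matrix $\theta$ if all coordinates of $\theta x$ have absolute value at least $\kappa\sqrt n$.

\begin{lemma}\label{lem:contract}
Let $1/n\leq a\leq1/2$, $0<a'\leq a$ and $\kappa^2=40a^2\log(e/a)/a'$. With probability at least $1-1/n$, a standard Gaussian matrix $\theta$ has the following property. If $x$ has margin $\kappa$ and $d(x,y)\leq a$, then $d(\sign(\theta x),\sign(\theta y))\leq a'$.
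\end{lemma}

\begin{proof}
At most $(e/a)^{2an}$ vectors in $\{-1,0,1\}^n$ have at most $2an$ nonzero entries. Put $s^2=10an\log(e/a)$. By a union bound, $\sigma^\top\theta\tau\leq s|\sigma||\tau|$ for all pairs $\sigma,\tau$ of such vectors, except with probability $(e/a)^{-an}\leq1/n$.

On this event, suppose that $k=\lfloor a'n\rfloor+1\leq2an$ rows separate $x$ from $y$. Let $\sigma$ equal $\sign(\theta x)$ on these rows and $0$ elsewhere, and let $\tau=(x-y)/2$. Then
\[
k\kappa\sqrt n/2\leq\sigma^\top\theta\tau\leq s\sqrt{kan}.
\]
Hence $k\leq4as^2/\kappa^2=a'n$, a contradiction.
\end{proof}

We shall impose the margins one neuron at a time, as in Talagrand's treatment of the perceptron \cite{Tal}. The next lemma bounds the loss in one step.

\begin{lemma}\label{lem:row}
Let $\nu$ be a probability measure on $\Omega$ with $(\nu\otimes\nu)(|R|>1/2)\leq e^{-n/160}$. Let $0<\kappa\leq1/400$, let $g$ be a standard Gaussian vector and put $p=\nu\{x:|g\cdot x|<\kappa\sqrt n\}$. For $n$ larger than an absolute constant,
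\[
\Pb(1-p\leq n^{-2})\leq n^{-3},\qquad
\E\left[\frac1{1-p};\,1-p>n^{-2}\right]\leq1+500\kappa+n^{-2}.
\]
\end{lemma}

\begin{proof}
Let $j\geq1$, draw $k=5^j$ independent points from $\nu$ and scale them to unit length. Except with probability $k^2e^{-n/160}$, their mutual Euclidean distances are at least $1$. In that case they cannot all lie within $1/4$ of a subspace of dimension $i<j$. Indeed, their projections would be $1/2$-separated, and the unit ball in dimension $i$ holds at most $5^i$ such points.

We can therefore select $j$ of the points, each at distance at least $1/4$ from the span of the preceding ones. The inner product of each with $g$ has conditional standard deviation at least $1/4$ given the preceding inner products. So all $j$ lie in $(-\kappa,\kappa)$ with probability at most $(4\kappa)^j$. This bounds $\E[p^k]$, and since $(1-1/k)^k\geq1/4$,
\[
\Pb(1-p\leq5^{-j})\leq4\E[p^k]\leq4(4\kappa)^j+4\cdot25^je^{-n/160}.
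\]
The first claim follows on taking $j=j_0:=\lfloor\log_5n^2\rfloor$. The expectation in the second claim is at most
\[
1+5\E[p]+\sum_{j=1}^{j_0}5^{j+1}\Pb(1-p\leq5^{-j}),
\]
and $\E[p]\leq\kappa$. Summing the geometric series finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:collapse}]
Put $a_j=\eps\exp(1-(3/2)^j)$ and let $\ell$ be the first $j$ with $a_j<1/n$. Then $a_0=\eps$, and $t+\ell\leq L$ for large $n$. For $1\leq j\leq\ell$, define
\[
\kappa_j^2=\frac{40a_{j-1}^2\log(e/a_{j-1})}{a_j}
=40\eps\left(\log(1/\eps)+(3/2)^{j-1}\right)e^{1-\frac12(3/2)^{j-1}} .
\]
Thus $\sum_j\kappa_j\leq C\sqrt{\eps\log(1/\eps)}$. By Lemma \ref{lem:contract}, whp $B(\omega_t,\eps)$ collapses to a point whenever $\omega_{t+j-1}$ has margin $\kappa_j$ for $\theta_{t+j}$ for every $j\leq\ell$. It remains to count the $\omega\in A$ that have these margins.

Call layer $s$ \emph{spread} if
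\[
(u\otimes u)\{(\omega,\eta):|R(\omega_s,\eta_s)|>1/2\}\leq e^{-n/80}.
\]
By (\ref{eq:G}) and Hoeffding's inequality, an overlap in $[-1/2,1/2]$ leaves this interval in one step with probability at most $2e^{-n/72}$. The left hand side above therefore has expectation at most $2(s+1)e^{-n/72}$, and whp layers $0,\ldots,L$ are all spread.

Now reveal the rows of $\theta_{t+1},\ldots,\theta_{t+\ell}$ in order. When a row $g$ of $\theta_{t+j}$ is revealed, delete from $A$ all $\omega$ with $|g\cdot\omega_{t+j-1}|<\kappa_j\sqrt n$. Stop before such a step if the remaining set has measure below $e^{-n/320}$, or if layer $t+j-1$ is not spread. At each step that is performed, Lemma \ref{lem:row} applies conditionally on the past, with $\nu$ the law of $\omega_{t+j-1}$ for $\omega$ uniform in the remaining set.

Whp no step has $1-p\leq n^{-2}$. The product of $(1-p)^{-1}\mathbf 1_{\{1-p>n^{-2}\}}$ over the steps performed has expectation at most $\exp(500n\sum_j\kappa_j+1)$. By Markov's inequality, the final set whp has measure at least
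\[
n^{-1}u(A)\exp\Big(-500n\sum_j\kappa_j\Big).
\]
For small $\eps_0$ this exceeds $e^{-n/320}$. Hence whp the procedure was not stopped, and all points of the final set have the required margins.
\end{proof}

\begin{corollary}
Fix $\eps\in(0,\eps_0]$ and let $T\geq L$. Whp, all but an exponentially small proportion of the inputs are within distance $C(\eps\log(1/\eps))^{1/4}$ of an $\eps$-robust input with label $1$ and of one with label $-1$.
\end{corollary}

\begin{proof}
Since $f$ is odd, each label occupies half of $\Rob_\eps$. Apply (\ref{eq:conc}) to each half.
\end{proof}

\section{Stable inputs}\label{sec:stable}

For $q\in[0,1]$, let $\varphi_q(z)=\E[\sign(\sqrt q\,z+\sqrt{1-q}\,Z)]$. For $q<1$ this equals $2\Phi(z\sqrt{q/(1-q)})-1$. Define
\[
I(q,q')=\sup_{\lambda\geq0}\left(\lambda q'-\log\E\, e^{\lambda\varphi_q(Z)^2}\right),\qquad
J(q)=\inf\sum_{t=1}^\infty I(x_{t-1},x_t),
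\]
where the infimum is over all sequences in $[0,1)$ with $x_0=q$ and $x_t\to1$. One should think of $x_t$ as the overlap at layer $t$ between two noisy copies of the same input, and of $J$ as the least cost of driving this overlap to $1$. Put
\[
\Lambda(\eps)=J\left((1-2\eps)^2\right),\qquad T^*=\frac{\log n}{\log(\pi/2)}.
\]

\begin{theorem}\label{th:stable}
There are absolute constants $\eps_0,c>0$ such that the following hold for all fixed $\eps\in(0,\eps_0]$ and $\beta\in(0,1)$.
\begin{itemize}
\item[(i)] If $T_n\leq(1-\beta)T^*$, then whp $u(\Stab_\eps)\geq\frac14\exp(-n^{1-\beta/2})$.
\item[(ii)] If $(1+\beta)T^*\leq T_n\leq e^{cn}$, then
\[
-\frac1n\log u(\Stab_\eps)\to\Lambda(\eps)>0\quad\mbox{in probability.}
\]
\end{itemize}
Moreover, $\Lambda(\eps)\sim\sqrt{(8/\pi)\,\eps\log(1/\eps)}$ as $\eps\to0$.
\end{theorem}

Together with Theorem \ref{th:robust} and Lemma \ref{lem:relations}, this gives the following. For the last assertion, choose $\delta$ with $10\delta^2<\Lambda(\eps_0)$.

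\begin{corollary}\label{cor:robust}
Let $\eps$ and $T_n$ be as in Theorem \ref{th:stable}(ii). Then whp
\[
c\sqrt{\eps\log(1/\eps)}\leq-\frac1n\log u(\Rob_\eps)\leq C\sqrt{\eps\log(1/\eps)} .
\]
Also, whp the largest Hamming ball on which $f$ is constant has a radius of between $\lfloor\eps_0n\rfloor$ and $(1/2-\delta)n$ bits, for an absolute constant $\delta>0$.
\end{corollary}

\noindent{\bf Remark.} A given pair of inputs at distance $\eps$ is merged by the first layer with probability $(1-\frac2\pi\arcsin\sqrt\eps)^n$. The exponent here is of order $\sqrt\eps$, which is smaller than $\Lambda(\eps)$. So $\Lambda$ is not the cost of absorption for the disagreement chain of \cite{JSZ}.

\subsection{The variational problem}

\begin{lemma}\label{lem:rate}
\begin{itemize}
\item[(i)] $I(q,q')$ is nonincreasing in $q$, nondecreasing in $q'$, and at least $2(q'-G(q))_+^2$.
\item[(ii)] The infimum defining $J$ can be restricted to strictly increasing sequences.
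\item[(iii)] $J(1-v)\sim\sqrt{(2/\pi)\,v\log(1/v)}$ as $v\to0$.
\end{itemize}
\end{lemma}

Taking $v=4\eps(1-\eps)$ in (iii) gives the asymptotics of $\Lambda$. In particular, by decreasing $\eps_0$ we may assume that $\Lambda(\eps)$ is positive and smaller than any given absolute constant.

\begin{proof}
The variable $\varphi_q(Z)^2$ lies in $[0,1]$, increases with $q$, and has mean $G(q)$ by (\ref{eq:G}). This and Hoeffding's lemma give (i). By the monotonicity in $q$, passing to the subsequence of strict records does not increase the cost of a sequence, which gives (ii).

For (iii), put $b=\sqrt{(1-v)/v}$ and $V=1-\varphi_{1-v}(Z)^2=4\Phi(bZ)\Phi(-bZ)$. Then
\[
I(1-v,1-v')=\sup_{\lambda\geq0}\left(-\lambda v'-\log\E\,e^{-\lambda V}\right),\qquad
2\Phi(-b|Z|)\leq V\leq2e^{-b^2Z^2/2}.
\]
Fix $\gamma\in(0,1)$ and let $\kappa_\pm=\sqrt{(1\pm\gamma)\log(1/v)}/b$.

For the lower bound take $\lambda=v^{-1/2}$. Then $\lambda v=o(\kappa_-)$, while $\lambda V\to\infty$ uniformly on $\{|Z|\leq\kappa_-\}$. By (i) and (ii),
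\[
J(1-v)\geq I(1-v,1-v)\geq(1-o(1))\sqrt{2/\pi}\,\kappa_- .
\]

For the upper bound, note that $\E[V;|Z|>\kappa_+]\leq2v^{(1+\gamma)/2}/b$. So $\E[V\mid|Z|>\kappa_+]\leq v':=v^{1+\gamma/3}$ for small $v$. By Jensen's inequality, $\E\,e^{-\lambda V}\geq\Pb(|Z|>\kappa_+)e^{-\lambda v'}$ for all $\lambda\geq0$. Hence
\[
I(1-v,1-v')\leq-\log\Pb(|Z|>\kappa_+)\sim\sqrt{2/\pi}\,\kappa_+ .
\]
Now iterate the map $v\mapsto v'$. The costs of all steps after the first add up to $o(\sqrt v)$. Letting $\gamma\to0$ proves (iii).
\end{proof}

\subsection{Following the noise through the layers}

Given $\omega$, let $\eta,\eta'$ be independent copies of $\omega^\eps$. Write $\langle\cdot\rangle$ for the average over $\eta,\eta'$ with the weights fixed, and set
\[
m_t=\langle\eta_t\rangle,\qquad q_t=|m_t|^2/n=\langle R(\eta_t,\eta_t')\rangle,\qquad y_t=m_t/|m_t| .
\]
If $m_t=0$, let $y_t$ be a fixed unit vector. All these depend on $\omega$, and $q_0=(1-2\eps)^2$.

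We need a description of $m_t$ that is valid also at exceptional inputs. Say that an event holds with \emph{overwhelming probability} if, for every $K$, it fails with probability at most $e^{-Kn}$ for large $n$.

\begin{lemma}\label{lem:cloud}
Fix $t\geq0$ and $a>0$. With overwhelming probability, for all $\omega\in\Omega$,
\begin{itemize}
\item[(i)] $\langle\mathbf 1\{|R(\eta_t,\eta_t')-q_t|>a\}\rangle\leq n^{-3}$,
\item[(ii)] $|m_{t+1}-\varphi_{q_t}(\theta_{t+1}y_t)|\leq a\sqrt n$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $K$. By a union bound over pairs of points and sets of rows, a layer maps some pair at distance at most $r$ to a pair at distance more than $r'$ with probability at most $8^nr^{r'n/2}$. Using this $t$ times, we find $r>0$ such that, except with probability $e^{-Kn}$, all inputs $x,x'$ with $d(x,x')\leq r$ satisfy $d(x_t,x'_t)\leq a/12$.

In that case, changing at most $rn$ of the $2n$ independent bits of $(\eta,\eta')$ changes $R(\eta_t,\eta_t')$ by at most $a/3$. By (\ref{eq:conc}), this overlap is within $a/3$ of its median outside a set of $\langle\cdot\rangle$-measure $4e^{-r^2n/2}$. This proves (i).

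For (ii), fix $\omega$ and condition on $\F_t$. The coordinates $e_i$ of $m_{t+1}-\varphi_{q_t}(\theta_{t+1}y_t)$ are i.i.d.\ and bounded by $2$. Expanding the square and using (\ref{eq:G}) in each term,
\[
\E[e_i^2\mid\F_t]=\langle G(R(\eta_t,\eta_t'))\rangle-2\langle G(\eta_t\cdot m_t/n)\rangle+G(q_t).
\]
Suppose that the $\F_t$-measurable event (i) holds with $a'$ in place of $a$. Then $R(\eta_t,\eta'_t)$ is within $2a'$ of $q_t$ in $L^1$, and so is its average over $\eta'$, which is $\eta_t\cdot m_t/n$. As $G$ is uniformly continuous, $\E[e_i^2\mid\F_t]\leq\delta$, where $\delta\to0$ as $a'\to0$.

If (ii) fails for $\omega$, then at least $a^2n/8$ of the $|e_i|$ exceed $a/2$. This has conditional probability at most $2^n(4\delta/a^2)^{a^2n/8}$. Take $a'$ small and sum over $\omega$.
\end{proof}

\subsection{The lower bound for deep networks}

We use the second moment method to find inputs for which $q_t$ follows a nearly optimal sequence for a bounded number of layers. After that the noise is so small that Proposition \ref{prop:collapse} removes it at a negligible cost.

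Write $\Lambda=\Lambda(\eps)$ and fix $\zeta\in(0,\Lambda)$. Choose $q_0=x_0<x_1<\cdots$ with $x_s\to1$ and $\sum_sI_s\leq\Lambda+\zeta$, where $I_s=I(x_{s-1},x_s)$. Put $h_s=\varphi_{x_{s-1}}$. The variable $h_s(Z)^2$ has mean $G(x_{s-1})<x_s$ and essential supremum $1>x_s$. So the supremum defining $I_s$ is attained at some $\lambda_s>0$, and the function
\[
\psi_s(z)=\exp\left(I_s+\lambda_s(h_s(z)^2-x_s)\right)
\]
satisfies $\E\,\psi_s(Z)=1$, $\E[\psi_s(Z)h_s(Z)^2]=x_s$ and $\E[\psi_s(Z)\log\psi_s(Z)]=I_s$.

\begin{lemma}\label{lem:tilt}
If $\eps_0$ is small enough, then $\sigma_s^2:=\Var(\psi_s(Z))\leq4I_s$ for all $s$. Moreover, if $Z,Z'$ are as in (\ref{eq:G}), then
\[
1\leq\E[\psi_s(Z)\psi_s(Z')]\leq1+\sigma_s^2\rho^2 ,
\]
and if $|\rho|\leq1/2$, then $|\E[(\psi_sh_s)(Z)\,(\psi_sh_s)(Z')]|\leq\frac34|\rho|$.
\end{lemma}

\begin{proof}
Drop the index $s$. The function $\psi$ is even and increasing in $|z|$. By Pinsker's inequality, $\E|\psi(Z)-1|\leq2\sqrt\Lambda$. Hence $\psi(1)$ and $\psi(2)$ are as close to $1$ as we wish when $\eps_0$ is small.

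We have $\psi=(\sup\psi)e^{-\lambda V}$, where $V(z)=4\Phi(bz)\Phi(-bz)$ for some $b\geq1$. Since $\Phi(-2b)\leq e^{-3b^2/2}\Phi(-b)$, we get $V(2)\leq V(1)/2$. Therefore $\sup\psi\leq\psi(2)^2/\psi(1)\leq2$. On $[0,2]$ we have $x\log x-x+1\geq(x-1)^2/4$, and the variance bound follows.

Next expand in orthonormal Hermite polynomials. If $F$ has coefficients $c_j$, then $\E[F(Z)F(Z')]=\sum_jc_j^2\rho^j$. For $F=\psi$ only even $j$ occur and $c_0=1$, which gives the second claim. For $F=\psi h$ only odd $j$ occur, $\sum_jc_j^2\leq1+\sigma^2$, and $|c_1|\leq\E[|Z|\psi(Z)]\leq\sqrt{2/\pi}+\sigma$. For $|\rho|\leq1/2$ the sum is thus at most
\[
|\rho|\left(\tfrac34\big(\sqrt{2/\pi}+\sigma\big)^2+\tfrac14(1+\sigma^2)\right)
\]
in absolute value. Since $\frac3{2\pi}+\frac14<\frac34$, the last claim holds for small $\sigma$.
\end{proof}

\begin{proof}[Proof of the lower bound on $u(\Stab_\eps)$ in Theorem \ref{th:stable}(ii)]
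Fix a small $r>0$, then $t$ with $x_t>1-r^2$, and then a small $a>0$. For each $\omega$, define a smooth version of the network by
\[
\tilde m_0=(1-2\eps)\omega,\qquad\tilde y_s=\tilde m_s/|\tilde m_s|,\qquad z_s=\theta_s\tilde y_{s-1},\qquad\tilde m_s=h_s(z_s).
\]
The weights $W_s(\omega)=\prod_{j=1}^s\prod_{i=1}^n\psi_j(z_j(i))$ form a martingale with mean $1$. For tolerances $0<a_1<\cdots<a_t=a$, let $A_0=\Omega$ and
\[
A_s=\left\{\omega\in A_{s-1}:\ \left||\tilde m_s|^2/n-x_s\right|\leq a_s,\ \ \omega_s\cdot\tilde m_s/n\geq x_s-a_s\right\}.
\]
Put $X_s=\int_{A_s}W_s\,du$ and $Y_s=\int_{A_{s-1}}W_s\,du$.

\smallskip
\emph{Step 1: $\E[Y_s-X_s]$ is exponentially small.}
Condition on $\F_{s-1}$, take $\omega\in A_{s-1}$, and tilt the law of $\theta_s$ by $W_s/W_{s-1}$. The rows remain i.i.d., and $\tilde m_s(i)^2$ has mean $x_s$. With $\gamma=\omega_{s-1}\cdot\tilde y_{s-1}/\sqrt n>0$, the mean of $\omega_s(i)\tilde m_s(i)$ is
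\[
\E[\psi_s(Z)h_s(Z)\varphi_{\gamma^2}(Z)].
\]
This is continuous and increasing in $\gamma$, and equals $x_s$ when $\gamma^2=x_{s-1}$. We have $\gamma=1$ if $s=1$, and $\gamma\geq(x_{s-1}-a_{s-1})/\sqrt{x_{s-1}+a_{s-1}}$ otherwise. Choose each $a_{s-1}$ so small compared to $a_s$ that the mean is at least $x_s-a_s/2$. Hoeffding's inequality then shows that $\omega\notin A_s$ has exponentially small tilted probability.

\smallskip
\emph{Step 2: $\E[Y_s^2]\leq2^s$.}
Fix $s$ and two inputs $\omega,\omega'$, and use primes for quantities belonging to $\omega'$. Let
\[
H=\mathbf 1\{\omega,\omega'\in A_{s-1}\}W_sW_s',\qquad\rho_j=\tilde y_j\cdot\tilde y_j',\qquad S_j=\sigma_{j+1}^2+\cdots+\sigma_s^2.
\]
We may assume that $S_0\leq8\Lambda\leq1/50$ and $x_0-a\geq0.95$. We show by downward induction that
\begin{equation}\label{eq:second}
\E[H\mid\F_j]\leq2^{s-1-j}\,W_jW_j'\exp(4nS_j\rho_j^2),\qquad0\leq j\leq s-1.
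\end{equation}
For $j=s-1$ this follows from Lemma \ref{lem:tilt}. That lemma also gives $\E[H\mid\F_j]\leq W_jW_j'e^{nS_j}$ for all $j$, which settles the case $|\rho_j|>1/2$.

Suppose that $j<s-1$ and $|\rho_j|\leq1/2$. Tilt the law of $\theta_{j+1}$ by $W_{j+1}W'_{j+1}/(W_jW_j')$. By Lemma \ref{lem:tilt}, the normalising constant is at most $\exp(n\sigma_{j+1}^2\rho_j^2)$. By the same lemma, $\tilde m_{j+1}\cdot\tilde m_{j+1}'/n=\mu+D$, where $|\mu|\leq\frac34|\rho_j|$ and $D$ is the deviation from its mean of an average of $n$ i.i.d.\ variables in $[-1,1]$.

Now $H=0$ unless both inputs are in $A_{j+1}$, and in that case
\[
\rho_{j+1}^2\leq\frac{\frac32\mu^2+3D^2}{0.95^2}\leq\rho_j^2+4D^2.
\]
Hoeffding's lemma gives $\E\,e^{\lambda\sqrt nD}\leq e^{\lambda^2/2}$ for all $\lambda$. Integrating over a Gaussian $\lambda$, we get $\E\exp(16nS_0D^2)\leq(1-32S_0)^{-1/2}\leq2$. Inserting these bounds in (\ref{eq:second}) for $j+1$ proves it for $j$.

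Under $u\otimes u$, $\rho_0$ is an average of $n$ fair signs. So the same estimate bounds the average of $\exp(4nS_0\rho_0^2)$ by $2$, which completes the step.

\smallskip
\emph{Step 3: for every $\delta>0$, whp $X_s\geq e^{-\delta n}$.}
We combine the second moment with concentration, a device due to Frieze \cite{Fr}. We have $X_0=1$; assume the claim for $s-1$. Then whp $\E[Y_s\mid\F_{s-1}]=X_{s-1}\geq e^{-\delta n}$ and, by Step 2, $\E[Y_s^2\mid\F_{s-1}]\leq n$. On this event the Paley--Zygmund inequality gives
\[
\Pb(Y_s\geq e^{-\delta n}/2\mid\F_{s-1})\geq e^{-2\delta n}/(4n).
\]
By (\ref{eq:conc}), whp one can achieve $Y_s\geq e^{-\delta n}/2$ by replacing at most $2\sqrt\delta\,n$ rows of $\theta_s$. Replacing one row changes $\log Y_s$ by at most $\lambda_s$. So whp $Y_s\geq\frac12e^{-(\delta+2\lambda_s\sqrt\delta)n}$. As $\delta$ is arbitrary, Step 1 gives the claim for $s$.

\smallskip
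\emph{Step 4: back to the true network.}
On $A_t$ we have $W_t\leq\exp(n\sum_{s\leq t}(I_s+\lambda_sa))$. For small $a$, Step 3 thus gives $u(A_t)\geq e^{-(\Lambda+2\zeta)n}$ whp.

Whp $\|\theta_s\|\leq3\sqrt n$ for all $s\leq t$, and Lemma \ref{lem:cloud}(ii) holds for all these layers. The map $(q,z)\mapsto\varphi_q(z)$ is Lipschitz when $q$ is restricted to a compact subinterval of $(0,1)$. Since $m_0=\tilde m_0$, induction on $s$ gives $|m_s-\tilde m_s|\leq Ka\sqrt n$ for all $\omega\in A_t$ and $s\leq t$. Here $K$ depends only on $x_0,\ldots,x_t$. So for small $a$,
\[
\langle R(\omega_t,\eta_t)\rangle=\omega_t\cdot m_t/n\geq x_t-(K+1)a\geq1-2r^2 .
\]
By Markov's inequality, $\eta_t\in B(\omega_t,r)$ with $\langle\cdot\rangle$-probability at least $1-r$.

We may assume that $3\Lambda<1/400$, so Proposition \ref{prop:collapse} applies to $A_t$ with radius $r$. Whp the inputs with $\langle\mathbf 1\{\eta_L\neq\omega_L\}\rangle\leq r$ therefore have measure at least
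\[
\exp\left(-\left(\Lambda+2\zeta+C\sqrt{r\log(1/r)}\right)n\right).
\]
These inputs are $\eps$-stable for every $T\geq L$. Since $\zeta$ and $r$ are arbitrarily small, the proof is complete.
\end{proof}

\subsection{The upper bound for deep networks}

There are two things to show. Keeping $q_t$ away from $0$ for a long time costs almost $\Lambda$. If instead $q_t$ becomes small, then the remaining layers scatter the noisy copies so thoroughly that stability costs more than $\Lambda$.

\begin{lemma}\label{lem:ldp}
For every $\zeta>0$ there is $t$ such that, for large $n$ and every fixed $\omega$,
\[
\Pb(q_s\geq1/4\mbox{ for all }s\leq t)\leq e^{-(\Lambda-\zeta)n}.
\]
\end{lemma}

\begin{proof}
Let $x_0=q_0$. We first show that for large $t$,
\begin{equation}\label{eq:cost}
\sum_{s=1}^tI(x_{s-1},x_s)>\Lambda-\zeta/2\qquad\mbox{for all }(x_1,\ldots,x_t)\in[1/4,1]^t.
\end{equation}
Choose $v>0$ with $1-v>x_0$ and $J(1-v)<\zeta/2$. If some $x_s\geq1-v$, replace the first such term by $1-v$ and continue with a nearly optimal sequence from there. This shows that the sum is at least $\Lambda-J(1-v)$.

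Otherwise all terms lie in $[1/4,1-v]$, where $x-G(x)\geq\delta$ for some $\delta>0$. Then $\sum_s(x_s-G(x_{s-1}))\geq t\delta-1$. By Lemma \ref{lem:rate}(i) and the Cauchy--Schwarz inequality, the sum in (\ref{eq:cost}) is at least $2(t\delta-1)_+^2/t$, which tends to infinity. This proves (\ref{eq:cost}).

Let $\hat q_s=|\varphi_{q_{s-1}}(\theta_sy_{s-1})|^2/n$. Given $\F_{s-1}$, it is an average of $n$ independent copies of $\varphi_{q_{s-1}}(Z)^2$. By Lemma \ref{lem:cloud}(ii), $|\hat q_s-q_s|$ is below any fixed positive number with overwhelming probability. For $x\in[1/4,1]^t$, use (\ref{eq:cost}) to choose $\lambda_1,\ldots,\lambda_t\geq0$ with
\[
\sum_{s=1}^t\left(\lambda_sx_s-\log\E\,e^{\lambda_s\varphi_{x_{s-1}}(Z)^2}\right)>\Lambda-\zeta/2 .
\]
Each term is continuous in $(x_{s-1},x_s)$. Apply Chernoff's bound to $\hat q_t,\ldots,\hat q_1$ in turn. It follows that $x$ has a neighbourhood that contains $(q_1,\ldots,q_t)$ with probability at most $2e^{-(\Lambda-\zeta/2)n}$ for large $n$. Finitely many of these neighbourhoods cover $[1/4,1]^t$.
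\end{proof}

For the second part we follow a linear number of noisy copies at once. The \emph{overlap matrix} of $x^1,\ldots,x^k\in\Omega$ is $M=(R(x^i,x^j))_{i,j}$, and $\off(M)$ denotes the largest absolute value of its off-diagonal entries. That depth improves the conditioning of such matrices is the theme of \cite{AAK}. We need a version with $k$ proportional to the width and with exponentially small failure probability.

We use the Gaussian H\"older inequality of Chen, Dafnis and Paouris \cite[Theorem 1(i)]{CDP}. If $X$ is a centred Gaussian vector with unit variances, its covariance matrix $M$ satisfies $\|M\|\leq p$, and $F_1,\ldots,F_k\geq0$ are measurable, then $\E\prod_jF_j(X_j)\leq\prod_j(\E\,F_j(X_j)^p)^{1/p}$. With $p=\|M\|$ this gives, for $v\in\mathbb R^k$,
\begin{equation}\label{eq:subg}
\E\,e^{v\cdot\sign(X)}\leq\prod_j\cosh(pv_j)^{1/p}\leq e^{\|M\||v|^2/2}.
\end{equation}
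Related subgaussian bounds, in terms of the condition number of $M$, appear in \cite{BK,ZV}.

\begin{lemma}\label{lem:layer}
For every $\gamma\in(0,1)$ there is $\alpha(\gamma)>0$ such that the following holds for large $n$. Let $M$ be the overlap matrix of $k\leq\alpha(\gamma)n$ points, and $M'$ that of their images under one layer. With probability at least $1-e^{-\alpha(\gamma)n}$,
\begin{equation}\label{eq:layer}
\off(M')\leq G(\off(M))+\gamma,\qquad
\|M'\|\leq\left(\tfrac2\pi+\left(1-\tfrac2\pi\right)\off(M)+\gamma\right)\|M\|+1 .
\end{equation}
\end{lemma}

\begin{proof}
The matrix $M'$ is an average of $n$ independent copies of $\sign(X)\sign(X)^\top$, where $X\sim N(0,M)$. Its mean is $G(M)$, so the first bound follows from Hoeffding's inequality.

For a unit vector $v$, (\ref{eq:subg}) shows that $(v\cdot\sign(X))^2/\|M\|$ has bounded subexponential norm. By Bernstein's inequality, $|v^\top(M'-G(M))v|\leq\gamma\|M\|/2$ except with probability $2e^{-c\gamma^2n}$. A union bound over a $1/4$-net of at most $9^k$ unit vectors (see \cite[Section 4.4]{Ver}) gives $\|M'-G(M)\|\leq\gamma\|M\|$ with the required probability, if $\alpha(\gamma)$ is small.

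The Taylor coefficients of $G$ are nonnegative and sum to $1$, so $|G(x)-\frac2\pi x|\leq(1-\frac2\pi)|x|^3$. Also $\sum_jM_{ij}^2=(M^2)_{ii}\leq\|M\|$. Every absolute row sum of the symmetric matrix $G(M)-\frac2\pi M$, and hence its norm, is therefore at most $(1-\frac2\pi)(1+\off(M)\|M\|)$.
\end{proof}

\begin{lemma}\label{lem:scatter}
Let $\alpha=\alpha(1/20)$, $c_1=\alpha/400$ and $k=\lfloor\alpha n\rfloor$. Fix $\beta>0$ and let $(1+\beta)T^*\leq T\leq e^{c_1n}$. For large $n$, any inputs $x^1,\ldots,x^k$ with $\off(M)\leq1/2$ satisfy
\[
\Pb\Big(\Big|\sum_{j=1}^kf(x^j)\Big|\geq k/4\Big)\leq e^{-c_1n}.
\]
\end{lemma}

\begin{proof}
Choose $\gamma>0$ so that $\rho=\frac2\pi+5\gamma$ satisfies $\rho^{1+\beta/2}\leq\frac2\pi$. Let $T'=\lceil(1+\beta/2)T^*\rceil$, so that $n\rho^{T'}\leq1$. Split the inputs into $N$ groups of size at most $\alpha(\gamma)n$. Here $N$ is bounded, by which we mean in this proof that there is a bound depending only on $\beta$.

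Call a layer \emph{fair} if (\ref{eq:layer}) holds with $1/20$ in place of $\gamma$, both for the whole collection and for each group. Call it \emph{fine} if (\ref{eq:layer}) holds with $\gamma$ for each group. The probability that some layer is not fair is at most $(N+1)Te^{-\alpha n}$. The probability that at least $K$ of the first $T'$ layers are not fine is at most $(T'Ne^{-\alpha(\gamma)n})^K$, which is below $e^{-\alpha n}$ for a suitable bounded $K$. Assume that neither happens.

Fair layers preserve $\off(M)\leq1/2$ and give $\|M'\|\leq0.9\|M\|+1$. Since $G(x)\leq2x/3$ on $[0,1/2]$, a run of fine layers of bounded length brings $\off(M)$ below $4\gamma$ in every group. So in all but a bounded number of the first $T'$ layers, each group has $\|M'\|\leq\rho\|M\|+1$. As $\|M\|\leq n$ initially, the norm of each group is bounded at layer $T'$.

The norm for the whole collection is at most the sum of the norms for the groups, since $\|M\|=\|\sum_jx^j(x^j)^\top\|/n$. It is thus bounded at layer $T'$, and the remaining $T-T'\to\infty$ fair layers bring it below $11$. Finally, (\ref{eq:subg}) applied to the output neuron shows that $|\sum_jf(x^j)|\geq k/4$ has conditional probability at most $2e^{-k/352}$.
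\end{proof}

\begin{proof}[Proof of the upper bound on $u(\Stab_\eps)$ in Theorem \ref{th:stable}(ii)]
Take $c=c_1$, and $\eps_0$ so small that $\Lambda<c_1$. Fix $\omega$ and $\zeta>0$, and take $t$ from Lemma \ref{lem:ldp}. For $s\leq t$, let $E_s$ be the event that $\omega\in\Stab_\eps$, that $q_s<1/4$, and that Lemma \ref{lem:cloud}(i) holds at layer $s$ with $a=1/4$.

Let $\eta^1,\ldots,\eta^k$ be independent copies of $\omega^\eps$. Let $E_s'$ be the event that all pairwise overlaps of $\eta^1_s,\ldots,\eta_s^k$ lie in $[-1/2,1/2]$ and that $|\sum_jf(\eta^j)|\geq k/4$. Stability implies $|\langle f(\eta)\rangle|\geq1/2$. So for large $n$, given any weights in $E_s$, the event $E_s'$ has probability at least $1/2$.

On the other hand, condition on $\F_s$ and on the $\eta^j$, and apply Lemma \ref{lem:scatter}, with $\beta/2$, to the layers after $s$. This gives $\Pb(E_s')\leq e^{-c_1n}$, and hence $\Pb(E_s)\leq2e^{-c_1n}$. Altogether,
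\[
\E[u(\Stab_\eps)]\leq e^{-(\Lambda-\zeta)n}+3(t+1)e^{-c_1n}
\]
for large $n$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Networks below the critical depth}

Each layer shrinks a weak linear signal by the factor $\sqrt{2/\pi}$. Before depth $T^*$, a slight bias in the input therefore survives and decides the output. We expose the direction of this bias by Gaussian conditioning, in the spirit of the analysis of gradient attacks in \cite{MW}.

\begin{proof}[Proof of Theorem \ref{th:stable}(i)]
Let $w,g_1,\ldots,g_T$ be standard Gaussian vectors and $\theta_1',\ldots,\theta_T'$ standard Gaussian matrices, all independent. Put $v_T=w/|w|$, $v_{t-1}=g_t/|g_t|$ and
\[
\theta_t=v_tg_t^\top+(\mathrm{Id}-v_tv_t^\top)\theta_t'.
\]
Conditioning successively from $t=T$ downwards shows that $(w,\theta_1,\ldots,\theta_T)$ has the right law. Whp $|g_t|\geq(1-n^{-1/4})\sqrt n$ and $\max_i|v_t(i)|\leq n^{-1/2}\log n$ for all $t$. Condition on such $w,g_1,\ldots,g_T$.

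Let $\tau=n^{1/2-\beta/4}$ and let $Q$ be the product measure on $\Omega$ with mean $\tau v_0$. Draw $\omega$ from $Q$, and let $\eta$ be either $\omega$ or $\omega^\eps$. Since $(2/\pi)^{T/2}\geq n^{-1/2+\beta/2}$, there is a constant $\delta>0$ such that $\rho=(1-\delta)^3\sqrt{2/\pi}$ satisfies $\rho^T\geq n^{-1/2+3\beta/8}$. Put $\ell_t=\rho^t\tau/2$, so that $n^{\beta/8}/2\leq\ell_t\leq\tau$ for $t\leq T$. We claim that whp $v_t\cdot\eta_t\geq\ell_t$ for all $t\leq T$.

The variable $v_0\cdot\eta$ has mean at least $(1-2\eps)\tau$ and variance at most $1$, which handles $t=0$. Suppose that the bound holds at $t-1$. The vector $\xi=\theta_t'\eta_{t-1}/\sqrt n$ is conditionally standard Gaussian, and
\[
\eta_t=\sign(\xi+\gamma v_t),\qquad\gamma=\frac{|g_t|}{\sqrt n}\,v_{t-1}\cdot\eta_{t-1}-v_t\cdot\xi .
\]
Except with probability $O(n^{-\beta/4})$ we have $\gamma\geq\gamma_0:=(1-\delta)\ell_{t-1}$. The quantity $v_t\cdot\sign(\xi+\gamma v_t)$ is nondecreasing in $\gamma$. At $\gamma=\gamma_0$ it has variance at most $1$ and mean
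\[
\sum_iv_t(i)\left(2\Phi(\gamma_0v_t(i))-1\right)\geq(1-\delta)\sqrt{2/\pi}\,\gamma_0,
\]
because $\gamma_0\max_i|v_t(i)|\to0$. By Chebyshev's inequality, $v_t\cdot\eta_t\geq\ell_t$ except with probability $O(n^{-\beta/4})$. As $T=O(\log n)$, the claim follows.

Thus $f(\omega)=f(\omega^\eps)=1$ whp. By Markov's inequality, $Q(\Stab_\eps)\geq1/2$ whp. By the Cauchy--Schwarz inequality,
\[
Q(\Stab_\eps)^2\leq u(\Stab_\eps)\prod_i\left(1+\tau^2v_0(i)^2\right)\leq u(\Stab_\eps)\,e^{\tau^2},
\]
and $\tau^2=n^{1-\beta/2}$.
\end{proof}

\section{Open problems and research directions}\label{sec:open}

\begin{itemize}
\item We have proved the formula for the exponent only for $\eps\leq\eps_0$. How far does it extend? It cannot hold where $\Lambda(\eps)>\log2$, since there are only $2^n$ inputs.

\item Corollary \ref{cor:robust} determines the exponent for robust inputs up to a constant factor. What is its exact value? Does the radius of the largest ball on which $f$ is constant, divided by $n$, converge?

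\item Our proofs are not algorithmic. Given the weights, can one find an $\eps$-robust input in polynomial time for some fixed $\eps>0$?

\item What happens in the correlated networks of \cite{JSZ} and the biased networks of \cite{J}? In the correlated case a single Gaussian variable shifts all the neurons of a layer together, so margins should be much cheaper there.
\end{itemize}

\end{document}
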